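\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{cleveref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\Crefname{thm}{Theorem}{Theorems}
\Crefname{prop}{Proposition}{Propositions}
\Crefname{cor}{Corollary}{Corollaries}

\newcommand{\ac}{a_{crit}}
\newcommand{\dd}{\,\mathrm{d}}

\title{When Peace Gives Way to Risk: A Short Proof and Correction of Taylor's Non-Monotonicity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{taylor}, with one necessary correction. A government offers a division of resources to rebels whose arms then receive a uniform shock. War is a logit contest that destroys less than half of the resources, and uncertainty is small enough for peace to be guaranteed by some offer. We show that the government's share falls with uncertainty while it guarantees peace, and rises while it risks war. It always guarantees peace at low uncertainty. It risks war at the top of the admissible range under an explicit inequality, which is also necessary apart from the case of equality. The original statement omits any such condition, and is false whenever the government is no better armed than the rebels. The proof uses one derivative and the convexity of the hyperbolic cosine.
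\end{abstract}

\section{Introduction}\label{sec:introduction}

A government that does not yet know how strong its opponents will be has two options. It can concede enough to satisfy them at their strongest, or it can keep more and accept some chance of war. \citet{taylor} studies this choice when the level of uncertainty $a$ is below the value $\ac$ beyond which no offer guarantees peace. The main result of that paper, its Theorem~2, has two halves. For small $a$, the government keeps the largest share that guarantees peace, and this share decreases in $a$. For large $a<\ac$, it demands more than that share, and its demand increases in $a$. We ask how simply this can be proved, and for which parameters it is true.

Our approach is to let the government choose the shock $t$ at which the rebels are indifferent between peace and war. Its marginal payoff then has the sign of $\varphi(t)-a$, where $\varphi$ is a strictly convex function that does not depend on $a$. Integrating the marginal payoff shows when war is risked. Convexity shows that the risky optimum is unique and moves monotonically with $a$. This gives \Cref{thm:main}, whose proof takes about half a page.

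The first half of Taylor's theorem holds as stated. The second half needs a condition on the parameters, and so cannot be proved as printed: a government with no advantage in arms never risks war at any $a<\ac$ (\Cref{prop:never}). We prove the second half under a condition that is necessary as well as sufficient, apart from its case of equality. Taylor's own proof also works on only part of the parameter space, and our theorem covers all of that part with $a<\ac$.

\emph{Literature Review:} The model and the non-monotonicity are due to \citet{taylor}, whose proof is the only earlier one we know. It writes the payoff as a five-piece function of the proposed share and checks continuity at the four breakpoints. It then signs derivatives, counts stationary points, differentiates the first-order condition implicitly, compares the interior and corner payoffs, and solves a quadratic inequality. We replace these steps by a single identity, equation \eqref{eq:key}, and never evaluate the payoff in closed form.

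The change of variable is a standard one. The trade-off between better terms and a greater risk of war appears in the ultimatum model of \citet{fearon}. Indexing an offer by the marginal type who accepts it, and integrating the marginal payoff, is familiar from \citet{myerson} and \citet{bulow}. The switch itself resembles the move from a mass-market to a niche strategy that \citet{johnson} find when valuations become more dispersed. On whether peace can be guaranteed at all, see \citet{fey} for private information about strength and \citet{garfinkel} for endogenous arming. What we add is the observation that in Taylor's model the first-order condition separates $a$ from a convex function of $t$, together with the conditions under which the switch occurs. Our proofs use no result from any of these papers.

\Cref{sec:model} recalls the model. \Cref{sec:threshold} identifies the offers that guarantee peace, \Cref{sec:opt} states the main theorem and examines its hypothesis, and \Cref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:appendix}.

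\section{Model}\label{sec:model}

We use the game of \citet{taylor}, with the shock distribution assumed for Theorem~2 there.

\subsection{Model Description}

\noindent\emph{Set Up:} A government $G$ and rebels $R$ share one unit of resources. Both are risk neutral. Their arms are $y_G$ and $y_R+\epsilon_R$, where $\epsilon_R$ is uniform on $[-a,a]$ and $a>0$. We write $x=y_G-y_R$.

\vspace{1ex}\noindent\emph{Timing:} The government first proposes to keep $\beta\in[0,1]$ and to give $1-\beta$ to the rebels. Both groups then observe the shock. Each starts a war if its expected payoff from war exceeds its proposed share. If neither does, the proposal is carried out.

\vspace{1ex}\noindent\emph{War:} The winner receives $\alpha\in(1/2,1)$ and the loser nothing. We measure the cost of war by
\[
c=\frac{1-\alpha}{\alpha}\in(0,1).
\]
When $\epsilon_R=s$, the rebels win with probability $q(s)=1/(1+e^{x-s})$. This function satisfies
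\begin{equation}\label{eq:q}
q'(s)=q(s)\bigl(1-q(s)\bigr)=\frac{1}{2+2\cosh(s-x)}\leq\frac14 .
\end{equation}

\subsection{Discussion}

We take $a$ to be the half-width of the support, as in the proof of Taylor's Theorem~2. Using the full width only rescales the thresholds. We let an indifferent group accept, which does not affect expected payoffs. The range $1/2<\alpha<1$ is exactly the range in which $\ac$ is positive and finite.\footnote{If $\alpha=1$, no offer guarantees peace at any $a>0$. If $0<\alpha\leq1/2$, the offer $\beta=1/2$ guarantees peace at every $a$, so there is no critical value. Parts 1 and 2 of \Cref{thm:main} then hold for all $a>0$, with the same proof.}

\section{Results}\label{sec:results}

We begin with the second stage of the game, and then turn to the government's proposal.

\subsection{When Peace Can Be Guaranteed}\label{sec:threshold}

At shock $s$, the largest $\beta$ that the rebels accept and the government's payoff from war are, respectively,
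\[
b(s)=1-\alpha q(s)\qquad\text{and}\qquad w(s)=\alpha\bigl(1-q(s)\bigr).
\]
Both are strictly decreasing, and their difference is the constant $1-\alpha$. In Taylor's notation, $\beta_R^-=b(a)$ and $\beta_G^+=w(-a)$. Let $\Delta(a)=q(a)-q(-a)$. The following is Taylor's Theorem~1 for our setting.

\begin{prop}\label{prop:crit}
An offer guarantees peace if and only if $\beta_G^+\leq\beta\leq\beta_R^-$. There is a unique $\ac>0$ with $\Delta(\ac)=c$. We have $\beta_G^+<\beta_R^-$ for $a<\ac$, and $\beta_G^+>\beta_R^-$ for $a>\ac$.
\end{prop}

In words, peace can be guaranteed as long as the range of the rebels' winning probability does not exceed the cost of war.

\subsection{The Switch from Guaranteeing Peace to Risking War}\label{sec:opt}

Suppose the government offers just enough to satisfy the rebels at shock $s$, and considers lowering this cutoff slightly. It loses the surplus $1-\alpha=\alpha c$ at the marginal shock. It gains at rate $\alpha q'(s)$ at all lower shocks, which fill an interval of length $s+a$. The quantity to compare with $c$ is therefore the best average gain from lowering the cutoff below $a$:
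\begin{equation}\label{eq:M}
M(a)=\sup_{-a\leq t<a}\frac{1}{a-t}\int_t^a(s+a)\,q'(s)\dd s
=\max_{0\leq u\leq2a}\int_0^1(2a-ur)\,q'(a-ur)\dd r .
\end{equation}
The second form comes from putting $u=a-t$ and $s=a-ur$. It shows that $M$ is continuous, being the maximum of a jointly continuous function of $a$ and $u/2a\in[0,1]$. Taking $u=0$ for the lower bound and using \eqref{eq:q} for the upper bound gives
\begin{equation}\label{eq:bounds}
2a\,q'(a)\leq M(a)\leq a/2 .
\end{equation}
Let $\beta^*$ denote an optimal proposal.

\begin{thm}\label{thm:main}
Let $1/2<\alpha<1$ and $0<a<\ac$.
\begin{enumerate}
\item If $M(a)<c$, then $\beta^*$ is unique and equals $\beta_R^-$, which is strictly decreasing in $a$. This is the case for all $a<2c$.
\item If $M(a)>c$, then $\beta^*$ is unique and $\beta^*>\beta_R^-$. On the set of all such $a$, $\beta^*$ is strictly increasing.
\item If $M(\ac)>c$, then part 2 applies for all $a$ sufficiently close to $\ac$. The government therefore switches from guaranteeing peace to risking war, and $\beta^*$ is non-monotone in $a$. If $M(\ac)<c$, then part 1 applies for all $a$ sufficiently close to $\ac$.
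\end{enumerate}
\end{thm}

Thus the high-uncertainty half of Taylor's theorem is true when $M(\ac)>c$ and false when $M(\ac)<c$. Part 3 makes no claim in the case of equality. Taylor's proof obtains a risky optimum from a local test at $\beta_R^-$, which in our notation reads $2aq'(a)>c$. By \eqref{eq:bounds}, every $a<\ac$ that passes this test falls under part 2.

\subsubsection{Which Governments Switch}

The remaining results examine the condition in part 3, and are not needed to prove \Cref{thm:main}. Taylor's proof does not check whether its test can be passed below $\ac$. Without an advantage in arms it cannot, and the switch does not occur.

\begin{prop}\label{prop:never}
Let $1/2<\alpha<1$. If $y_G\leq y_R$, then $\beta_R^-$ is the unique optimum for every $a<\ac$.
\end{prop}

On the other hand, any advantage in arms produces a switch if war destroys little enough, and a large enough advantage does so for any $\alpha\in(1/2,1)$. In these cases the switch occurs exactly once.

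\begin{prop}\label{prop:once}
Let $1/2<\alpha<1$ and suppose that $2\ac\,q'(\ac)>c$. Then there is $a_0\in(0,\ac)$ such that part 1 of \Cref{thm:main} applies on $(0,a_0)$ and part 2 applies on $(a_0,\ac)$. The hypothesis holds if $\tanh(y_G-y_R)\geq2c$. For each fixed $\alpha$, it also holds for all sufficiently large $y_G-y_R$.
\end{prop}

The restriction $a<\ac$ enters the proof only because the government may reject its own proposal. If it cannot, both halves of Taylor's conclusion hold with no condition on arms.

\begin{cor}\label{cor:commit}
Let $1/2<\alpha<1$, and change the game so that only the rebels may reject the proposal. Then, for any $y_G$ and $y_R$, parts 1 and 2 of \Cref{thm:main} hold for all $a>0$, and part 2 applies for all sufficiently large $a$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

The two halves of the non-monotonicity come from the two ends of the shock's support. A government that guarantees peace pays for the strongest possible rebels, so its share falls as the upper end rises. A government that risks war responds at the margin only to the lower end: as that end falls, a higher demand is collected over a longer range of shocks, so its demand rises. Whether the second regime is reached while peace can still be guaranteed depends on the parameters, and requires the government to be the better-armed side.

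\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proofs for \Cref{sec:threshold}}

\subsubsection{Proof of \Cref{prop:crit}}
\begin{proof}
There is peace at shock $s$ exactly when $w(s)\leq\beta\leq b(s)$. As $w$ and $b$ decrease, this holds for all $s\in[-a,a]$ exactly when $w(-a)\leq\beta\leq b(a)$. Finally, $b(a)-w(-a)=\alpha(c-\Delta(a))$, and $\Delta$ increases strictly and continuously from $0$ to $1$.
\end{proof}

\subsection{Proofs for \Cref{sec:opt}}

\subsubsection{Proof of \Cref{thm:main}}
\begin{proof}
\emph{The marginal payoff:} Since $a<\ac$, we have $w(s)\leq w(-a)<b(a)$ at every shock $s$, and proposing $b(a)$ earns $b(a)$ for certain. A proposal $\beta<b(a)$ earns $\beta$ or $w(s)$, and a proposal $\beta>b(-a)$ earns $w(s)$, so both are strictly worse. We may therefore write $\beta=b(t)$ with $t\in[-a,a]$. The government then never fights, and the rebels fight exactly when $\epsilon_R>t$. The government's expected payoff is
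\[
U(t)=\frac{1}{2a}\left[(t+a)\,b(t)+\int_t^a w(s)\dd s\right],
\]
which is smooth and so attains its maximum on $[-a,a]$. Using $b-w=\alpha c$ and then \eqref{eq:q},
\begin{equation}\label{eq:key}
\frac{2a}{\alpha}\,U'(t)=c-(t+a)\,q'(t)=q'(t)\bigl(\varphi(t)-a\bigr),
\qquad \varphi(t)=2c\bigl(1+\cosh(t-x)\bigr)-t .
\end{equation}
Integrating from $t$ to $a$ gives
\begin{equation}\label{eq:gain}
\frac{2a}{\alpha}\bigl(U(t)-U(a)\bigr)=\int_t^a(s+a)\,q'(s)\dd s-c\,(a-t).
\end{equation}

\emph{Part 1:} If $M(a)<c$, then \eqref{eq:gain} is negative for every $t<a$. The unique optimum is thus $b(a)=\beta_R^-$, which is strictly decreasing in $a$. By \eqref{eq:bounds}, $M(a)<c$ whenever $a<2c$.

\emph{Part 2:} If $M(a)>c$, then \eqref{eq:gain} is positive for some $t$, so $a$ is not a maximiser of $U$. Nor is $-a$, because $U'(-a)>0$. Any maximiser $t$ is therefore interior, and by \eqref{eq:key} the first- and second-order conditions read
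\[
\varphi(t)=a,\qquad\varphi'(t)\leq0 .
\]
The function $\varphi$ does not depend on $a$. It is strictly convex, and hence strictly decreasing on the half-line where $\varphi'\leq0$. So $t$ is unique and strictly decreasing in $a$. It follows that $\beta^*=b(t)$ is unique, exceeds $b(a)$, and is strictly increasing in $a$.

\emph{Part 3:} This follows from parts 1 and 2 and the continuity of $M$ at $\ac$.
\end{proof}

\subsubsection{Proof of \Cref{prop:never}}
\begin{proof}
As $x\leq0$, \eqref{eq:q} shows that $q'$ is decreasing on $[0,\infty)$ and that $q'(s)\leq q'(-s)$ for $s\geq0$. The latter gives $\int_{-a}^a s\,q'(s)\dd s\leq0$ and $2\int_0^a q'(s)\dd s\leq\Delta(a)$. Hence, for $-a\leq t\leq0$,
\[
\int_t^a(s+a)\,q'(s)\dd s\leq\int_{-a}^a(s+a)\,q'(s)\dd s\leq a\,\Delta(a)\leq(a-t)\,\Delta(a).
\]
For $0<t<a$, the average of $q'$ over $[t,a]$ is at most its average over $[0,a]$, so
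\[
\int_t^a(s+a)\,q'(s)\dd s\leq2a\int_t^a q'(s)\dd s\leq2(a-t)\int_0^a q'(s)\dd s\leq(a-t)\,\Delta(a).
\]
Thus $M(a)\leq\Delta(a)<c$ for all $a<\ac$, and part 1 of \Cref{thm:main} applies.
\end{proof}

\subsubsection{Proof of \Cref{prop:once}}
\begin{proof}
\emph{A single switch:} Let $k(a)=2aq'(a)$. By \eqref{eq:q}, $(\log k)'(a)=1/a+1-2q(a)$. This decreases strictly from $+\infty$ to $-1$, and so has a single zero $m$. For $a<m$ and $0\leq v<2a$,
\[
\frac{\partial}{\partial a}\log\bigl[(2a-v)\,q'(a-v)\bigr]=\frac{2}{2a-v}+1-2q(a-v)\geq(\log k)'(a)>0 .
\]
So, as $a$ increases in $(0,m]$, the last integrand in \eqref{eq:M} increases strictly and the range of $u$ grows. Hence $M$ is strictly increasing on $(0,m]$. If $m\leq a\leq\ac$, then $M(a)\geq k(a)\geq k(\ac)>c$. Finally, $M$ is continuous, and by \eqref{eq:bounds} it is below $c$ near $0$ and above $c$ at $\ac$. It therefore equals $c$ at exactly one point $a_0\in(0,\ac)$, with $M<c$ on $(0,a_0)$ and $M>c$ on $(a_0,\ac]$.

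\emph{The sufficient conditions:} If $\tanh x\geq2c$, then $x>0$ and $\Delta(x)=\frac12\tanh x\geq c$, so $\ac\leq x$. As $q'$ is strictly increasing on $(-\infty,x]$,
\[
c=\int_{-\ac}^{\ac}q'(s)\dd s<2\ac\,q'(\ac).
\]
Now fix $\alpha$ and let $x\to\infty$. Then $q(-\ac)\leq q(0)\to0$, so $q(\ac)=c+q(-\ac)\to c\in(0,1)$. Thus $\ac-x$ stays bounded and $q'(\ac)\to c(1-c)>0$, which gives $k(\ac)\to\infty$.
\end{proof}

\subsubsection{Proof of \Cref{cor:commit}}
\begin{proof}
For every $a>0$ and $t\in[-a,a]$, the proposal $b(t)$ now earns $U(t)$. A proposal $\beta<b(a)$ earns $\beta<U(a)$. A proposal $\beta>b(-a)$ earns $U(-a)$, which is not maximal because $U'(-a)>0$. The proofs of parts 1 and 2 then apply unchanged. For $a>1$, taking $t=-\sqrt a$ in \eqref{eq:M} gives
\[
M(a)\geq\frac{a-\sqrt a}{a+\sqrt a}\,\bigl(q(a)-q(-\sqrt a)\bigr),
\]
and the right-hand side tends to $1>c$ as $a\to\infty$.
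\end{proof}

\end{document}
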